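\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{note}{Note}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}

\title{A One-Identity Stability Proof for Event-Triggered Memory Control of Interval Type-2 Fuzzy Heterogeneous Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Kong's linear matrix inequality (LMI) criterion for event-triggered memory control of heterogeneous interval type-2 fuzzy multi-agent systems. Each LMI is evaluated at one explicit vector. The membership-weighted average of these values equals the Lyapunov difference plus the triggering margin, and exponential decay follows along every trajectory that obeys the triggering inequality. The proof uses no inequality for fuzzy sums, no Schur complement and no auxiliary lemma. The criterion is taken in the form that the original argument uses: one block contains a factor $P$ omitted from the printed statement, and the triggering weights are positive semidefinite. Scalar counterexamples show that the statement is false without either correction. The proof also applies to a semidefinite version of the LMI, which can be feasible for memory weightings that the strict version excludes.
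\end{abstract}

\section{Introduction}

Controllers for multi-agent systems (MASs) have to cope with uncertain nonlinear agents and with limited communication. Interval type-2 Takagi--Sugeno (IT2 T-S) fuzzy models address the first problem by writing each agent as a convex combination of linear systems with uncertain weights \cite{LS}. Event-triggered mechanisms address the second by transmitting only when an error crosses a threshold \cite{Tab,Gir}. Wang et al.\ \cite{WYZ} combined the two for identical agents. Feedback from past states provides further design freedom \cite{EPA}.

Kong \cite{Kong} treated heterogeneous agents with a memory controller and a dynamic event-triggered mechanism (DETM). The main result, \cite[Theorem~1]{Kong}, derives asymptotic stability from a family of $4\times4$ block LMIs. Its proof first bounds the Lyapunov difference by a quoted inequality for products of fuzzy sums. It then takes a Schur complement, applies a congruence, and factors the products of the Lyapunov matrix with the gains. A final decoupling step leads to the LMIs. At that step the text refers to the theorem being proved; what is needed is a lemma such as \cite[Lemma~A1]{KW}. The companion paper \cite{KW} treats a single plant by a similar chain of transformations. We know of no other proof of Kong's theorem.

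Our argument draws on known ideas. De Oliveira and Skelton \cite{dOS} treat the state derivative, or the next state, as a separate coordinate of a quadratic form, and \cite{ELGP} follows this approach for discrete-time fuzzy descriptor models. Decoupling conditions with a scalar parameter and a gain $X^{-1}Y$ appear in the work of Chang and coauthors \cite{CZP,CPZ}, and the last component of our test vector is the substitution behind them. Adding a quadratic constraint to a Lyapunov difference is the easy direction of the S-procedure \cite{BEFB}. What we add is a choice of test vectors for which the fuzzy average can be computed exactly.

The contributions are the following.
\begin{enumerate}
\item We prove Kong's theorem from one identity, equation (\ref{eq:identity}), for any graph, any numbers of agents and rules, and any memory length. As in the original argument, trajectories obey the triggering inequality, the triggering weights are positive semidefinite, and the block $\Xi^{(5)}$ contains the factor $P$.
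\item We show that the last two points, which are missing from the printed statement, cannot be dropped.
\item We observe that the strict LMIs are infeasible when the memory weighting $H$ has a nonzero kernel. Our proof applies unchanged to a semidefinite condition that can be feasible in that case.
\end{enumerate}

Section~2 recalls the model. Section~3 contains the theorem and its proof, followed by notes on the hypotheses. Section~4 gives three examples, on which the proof does not depend, and Section~5 concludes.

\subsection*{Notations:}

All matrices are real. Inequalities between symmetric matrices refer to the semidefinite order. We write $\otimes$ for the Kronecker product, $\diag_i\{Q_i\}$ for the block-diagonal matrix with blocks $Q_1,\dots,Q_N$, and $\col_i\{Q_i\}$ for their vertical stack. A block marked $\star$ is the transpose of its mirror image.

\section{Model Description and Problem Formulation}

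This section recalls from \cite{Kong} the agents, the triggering mechanism, the controller and the closed loop.

\subsection*{Fuzzy Agents:}

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb{R}^{n_x}$, input $u_i\in\mathbb{R}^{n_u}$ and dynamics
\begin{equation}
x_i(t+1)=\sum_{l_i=1}^{p_i}m^i_{l_i}(t)\bigl(A^i_{l_i}x_i(t)+B^i_{l_i}u_i(t)\bigr).
\end{equation}
The normalized IT2 memberships $m^i_{l_i}(t)$ are nonnegative and sum to one over $l_i$. Nothing else about them is used.

For a memory length $\kappa\ge1$, put $d=\kappa n_x$ and $\tilde x_i(t)=\col\{x_i(t-\kappa+1),\dots,x_i(t)\}\in\mathbb{R}^d$. This vector obeys the same equation with the matrices
\[
\tilde A^i_{l_i}=\begin{bmatrix}[\,0\ \ I_{d-n_x}]\\ [\,0\ \ A^i_{l_i}]\end{bmatrix}\in\mathbb{R}^{d\times d},\qquad
\tilde B^i_{l_i}=\begin{bmatrix}0\\ B^i_{l_i}\end{bmatrix}\in\mathbb{R}^{d\times n_u}.
\]

\subsection*{Dynamic Event-Triggered Mechanism:}

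Let $\tilde e_i(t)\in\mathbb{R}^d$ be the augmented transmission error, whose last block $e_i(t)$ is the error in the current state. The controllers have access to $z_i=\tilde x_i+\tilde e_i$ and form
\begin{equation}\label{eq:delta}
\tilde\delta_i=\sum_{j=1}^N a_{ij}(z_i-z_j)+b_iz_i=\sum_{j=1}^N M_{ij}z_j .
\end{equation}
Here $M=L+R$, where $L$ is the Laplacian of the weights $a_{ij}$ and $R=\diag_i\{b_i\}$.

Let $H$ be a matrix with $d$ columns, let $\Omega_i$ be symmetric, and call $W_i=H^T\Omega_iH$ the triggering weight of agent $i$. The DETM is modeled by requiring, at every time,
\begin{equation}\label{eq:trigger}
\tilde e_i^TW_i\tilde e_i\le\Delta_i\,\tilde\delta_i^TW_i\tilde\delta_i,\qquad
\Delta_i=\alpha_i\bigl(1-\beta_i\tanh(e_i^Te_i-\theta_i)\bigr).
\end{equation}
The threshold parameters $\alpha_i,\beta_i$ are nonnegative, so $\Delta_i\le c_i:=\alpha_i(1+\beta_i)$.

\begin{note}
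Relations (\ref{eq:delta}) and (\ref{eq:trigger}) are equations (13) and (27) of \cite{Kong}. There, as here, the release times enter the stability analysis only through these relations. We allow every error sequence that satisfies them.
\end{note}

\subsection*{Memory Controller and Closed Loop:}

The control law is
\begin{equation}
u_i(t)=\sum_{s_i=1}^{q_i}n^i_{s_i}(t)\,\tilde K^i_{s_i}\tilde\delta_i(t),\qquad \tilde K^i_{s_i}\in\mathbb{R}^{n_u\times d}.
\end{equation}
Its memberships $n^i_{s_i}(t)$ are nonnegative and sum to one over $s_i$. They need not match those of the plant.

Put $\bx=\col_i\{\tilde x_i\}$, $\be=\col_i\{\tilde e_i\}$ and $\bz=\bx+\be$. For multi-indices $l=(l_1,\dots,l_N)$ and $s=(s_1,\dots,s_N)$, let $\mu_{ls}=\prod_i m^i_{l_i}n^i_{s_i}$, so that $\mu_{ls}\ge0$ and $\sum_{l,s}\mu_{ls}=1$. Let $\mathbb{A}_l=\diag_i\{\tilde A^i_{l_i}\}$. Let $\mathbb{B}^i_l\in\mathbb{R}^{Nd\times Nn_u}$ have $\tilde B^i_{l_i}$ as its $i$th diagonal block and zeros elsewhere. Let $M_i$ be $M$ with all rows except the $i$th set to zero; this is $L_i+R_i$ in \cite{Kong}. The closed loop \cite[(20)]{Kong} is
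\begin{equation}\label{eq:loop}
\bx(t+1)=\sum_{l,s}\mu_{ls}(t)f_{ls}(t),\qquad
f_{ls}=\mathbb{A}_l\bx+\sum_{i=1}^N\mathbb{B}^i_l(M_i\otimes\tilde K^i_{s_i})\,\bz .
\end{equation}

\subsection*{Problem Description:}

The task is to show that the LMIs of \cite{Kong} make $\bx=0$ globally asymptotically stable for (\ref{eq:loop}) subject to (\ref{eq:trigger}).

\section{Main Results}

\subsubsection*{The Stability Criterion and Its Proof:}

\begin{theorem}[Kong's criterion, corrected as in Note~\ref{note:corr}]\label{thm:main}
Let $a_{ij}$, $b_i$, $\sigma$, $\theta_i$, $\alpha_i\ge0$, $\beta_i\ge0$ and $H$ be given. Suppose that $P>0$, symmetric $\Omega_i$ with $W_i=H^T\Omega_iH\ge0$, and matrices $X^i_{s_i}\in\mathbb{R}^{n_u\times n_u}$, $\tilde Y^i_{s_i}\in\mathbb{R}^{n_u\times d}$ satisfy, for all $l$ and $s$,
\begin{equation}\label{eq:lmi}
\Xi_{ls}=\begin{bmatrix}
-P+\Lambda_E&\star&\star&\star\\
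\Lambda_E&\Lambda_E-\Upsilon_\Omega&\star&\star\\
\Xi^{(5)}_{ls}&\Xi^{(1)}_{ls}&-P&\star\\
\sigma\Xi^{(4)}_s&\sigma\Xi^{(4)}_s&\Xi^{(2)}_{ls}&-\sigma\Xi^{(3)}_s-\sigma(\Xi^{(3)}_s)^T
\end{bmatrix}<0,
\end{equation}
where
\begin{align*}
\Upsilon_\Omega&=\diag_i\{W_i\},&
\Lambda_E&=(M\otimes I_d)^T\diag_i\{c_iW_i\}(M\otimes I_d),\\
\Xi^{(1)}_{ls}&=\textstyle\sum_i\mathbb{B}^i_l(M_i\otimes\tilde Y^i_{s_i}),&
\Xi^{(2)}_{ls}&=\col_i\bigl\{\bigl(P\mathbb{B}^i_l(M_i\otimes I_{n_u})-\mathbb{B}^i_l(M_i\otimes X^i_{s_i})\bigr)^T\bigr\},\\
\Xi^{(3)}_s&=\diag_i\{I_N\otimes X^i_{s_i}\},&
\Xi^{(4)}_s&=\col_i\{I_N\otimes\tilde Y^i_{s_i}\},\\
\Xi^{(5)}_{ls}&=P\mathbb{A}_l+\Xi^{(1)}_{ls}.
\end{align*}
Then every $X^i_{s_i}$ is invertible. With the gains $\tilde K^i_{s_i}=(X^i_{s_i})^{-1}\tilde Y^i_{s_i}$, the closed loop (\ref{eq:loop}) subject to (\ref{eq:trigger}) is globally exponentially stable, and in particular globally asymptotically stable.
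\end{theorem}

\noindent\textbf{Proof:} The matrix $-\sigma X^i_{s_i}-\sigma(X^i_{s_i})^T$ is a principal submatrix of (\ref{eq:lmi}), so it is negative definite. Its quadratic form vanishes on $\ker X^i_{s_i}$, so $X^i_{s_i}$ is invertible. Since there are finitely many LMIs, some $\varepsilon\in(0,1)$ satisfies
\begin{equation}\label{eq:weak}
\Xi_{ls}\le-\varepsilon\diag\{P,0,0,0\}\qquad\text{for all }l,s.
\end{equation}

Fix a time $t$, and write $\bx=\bx(t)$, $\by=\bx(t+1)$ and $V(\bx)=\bx^TP\bx$. Summing (\ref{eq:trigger}) over $i$, with $\Delta_i\le c_i$ and $W_i\ge0$, shows that the triggering margin
\[
g=\bz^T\Lambda_E\bz-\be^T\Upsilon_\Omega\be
\]
is nonnegative. We evaluate $\Xi_{ls}$ at
\[
\zeta_s=\col\{\bx,\be,\by,\bv_s\},\qquad \bv_s=\col_i\{(I_N\otimes\tilde K^i_{s_i})\bz\}.
\]
Block multiplication gives
\begin{align*}
\zeta_s^T\Xi_{ls}\zeta_s=g-V(\bx)-V(\by)
&+2\by^T\bigl[P\mathbb{A}_l\bx+\Xi^{(1)}_{ls}\bz+(\Xi^{(2)}_{ls})^T\bv_s\bigr]\\
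&+2\sigma\bv_s^T\bigl[\Xi^{(4)}_s\bz-\Xi^{(3)}_s\bv_s\bigr].
\end{align*}
Because $X^i_{s_i}\tilde K^i_{s_i}=\tilde Y^i_{s_i}$, the second bracket is zero and
\[
(\Xi^{(2)}_{ls})^T\bv_s=P\sum_i\mathbb{B}^i_l(M_i\otimes\tilde K^i_{s_i})\bz-\Xi^{(1)}_{ls}\bz .
\]
The first bracket is therefore $Pf_{ls}$, whose $\mu$-average is $P\by$ by (\ref{eq:loop}). Hence
\begin{equation}\label{eq:identity}
\boxed{\ \sum_{l,s}\mu_{ls}\,\zeta_s^T\Xi_{ls}\zeta_s=V(\by)-V(\bx)+g.\ }
\end{equation}
By (\ref{eq:weak}) the left side is at most $-\varepsilon V(\bx)$. As $g\ge0$, we get $V(\by)\le(1-\varepsilon)V(\bx)$, and so
\[
\|\bx(t)\|^2\le\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}\,(1-\varepsilon)^t\,\|\bx(0)\|^2 .\tag*{$\square$}
\]

\begin{note}
The two added components of $\zeta_s$ play different roles. The component $\bv_s$ follows the controller rule, which cancels the rule-dependent variables $X^i_{s_i}$ before any averaging. The component $\by$ is the actual next state and is the same for all rules. The resulting value is affine in $f_{ls}$, so no product of two fuzzy sums has to be estimated. This is why Lemma~1 of \cite{Kong}, the inverse $P^{-1}$ and the intermediate matrices (30), (32) and (33) of that paper do not appear.
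\end{note}

\begin{note}\label{note:corr}
We have written out the identity factors and agent indices in the blocks. Apart from this, the hypotheses differ from the printed ones in three ways.
\begin{enumerate}
\item[(a)] The printed $\Xi^{(5)}$ has $\mathbb{A}_l$ in place of $P\mathbb{A}_l$. The original proof uses $P\mathbb{A}_l$, in \cite[(34)]{Kong}. Example~1 shows that the printed version is false.
\item[(b)] The printed statement asks only that $\Omega_i$ be symmetric. The original proof uses $W_i\ge0$, together with the bound $\Delta_i\le c_i$ for nonnegative threshold parameters, to obtain \cite[(28)]{Kong}. Example~2 shows that symmetry is not enough.
\item[(c)] We do not require $X^i_{s_i}$ to be symmetric.
\end{enumerate}
The condition $W_i\ge0$ is automatic when $T=(\diag_i\{\sqrt{c_i}\}M)\otimes I_d$ has spectral radius below one. Indeed, the second diagonal block of (\ref{eq:lmi}) says that $Q=\Upsilon_\Omega-T^T\Upsilon_\Omega T>0$, and telescoping gives $\Upsilon_\Omega=\sum_{k\ge0}(T^k)^TQT^k>0$. The data simulated in \cite{Kong} are of this kind, since there $c_i\le0.045$ and $\|M\|\le3$.
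\end{note}

\begin{note}\label{note:H}
If $Hw=0$ with $w\ne0$, then $\Lambda_E$ and $\Upsilon_\Omega$ both annihilate $\eta\otimes w$ for every $\eta\in\mathbb{R}^N$, so (\ref{eq:lmi}) is infeasible. For $\kappa\ge2$ this excludes every $H$ with $n_x$ rows, such as the choice $[\,0\ \cdots\ 0\ \ I\,]$ in \cite[Note~3]{Kong}. It does not exclude $H=I_d$. After its first paragraph, however, our proof uses (\ref{eq:lmi}) only through (\ref{eq:weak}). The stability conclusion therefore remains true when (\ref{eq:lmi}) is replaced by (\ref{eq:weak}) for some $\varepsilon\in(0,1)$, for any gains with $X^i_{s_i}\tilde K^i_{s_i}=\tilde Y^i_{s_i}$. Example~3 shows that this weaker condition can hold when $H$ has a kernel.
\end{note}

\section{Numerical Studies}

The examples are exact and can be checked by hand. Each has one scalar agent $x(t+1)=Ax(t)+u(t)$, one plant rule, one controller rule and $b_1=1$. For $\kappa=1$, $H=1$ and $X=P$, the quadratic form of (\ref{eq:lmi}) at an arbitrary vector $(x,e,y,v)$ is
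\[
F=-Px^2+\Omega(cz^2-e^2)-Py^2+2y(PAx+Yz)+2\sigma v(Yz-Pv),\qquad z=x+e.
\]

\paragraph{Example 1: the factor $P$ is needed.}
Take $A=2$, $\alpha=1/4$, $\beta=0$, $\sigma=\Omega=1$, $P=X=3$ and $Y=0$. With the printed $\Xi^{(5)}$, the matrix is
\[
\begin{bmatrix}-11/4&1/4&2&0\\ 1/4&-3/4&0&0\\ 2&0&-3&0\\ 0&0&0&-6\end{bmatrix},
\]
which is negative definite by strict diagonal dominance. The gain is zero, and the closed loop $x(t+1)=2x(t)$ is unstable.

\paragraph{Example 2: symmetry of $\Omega$ is not enough.}
Take $A=0$, $\alpha=3/4$, $\beta=1$, $\theta=0$, $\sigma=1$, $\Omega=-1$, $P=X=10$ and $Y=1$. Then
\[
F=-9\Bigl(x+\frac z9\Bigr)^2-10\Bigl(y-\frac z{10}\Bigr)^2-20\Bigl(v-\frac z{20}\Bigr)^2-\frac{43}{180}z^2,
\]
so (\ref{eq:lmi}) holds and the gain is $1/10$. The constant signals $x=1/10$, $e=9/10$, $z=1$ solve (\ref{eq:loop}). They satisfy (\ref{eq:trigger}) strictly, because $-0.81<-3/4\le-\Delta$. Thus, once the value $1$ has been released, no further event occurs and the state stays at $1/10$.

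\paragraph{Example 3: feasible conditions for an unstable plant.}
Take $A=2$, $\alpha=1/100$, $\beta=1$, $\sigma=1/20$, $\Omega=5$, $P=X=1$ and $Y=-2$. Then
\[
F=-\tfrac35(x^2+e^2)-\tfrac15(x-e)^2-(y+2e)^2-\tfrac1{10}(v+z)^2
\]
is negative definite, and Theorem~\ref{thm:main} applies.

Now let $\kappa=2$, $H=[\,0\ \ 1\,]$, $P=\diag\{1/5,1\}$ and $\tilde Y=[\,0\ \ {-2}\,]$, keeping $X=1$ and the other data. By Note~\ref{note:H} the strict LMI is infeasible. With primes marking the first coordinates, the quadratic form at $\bx=(x',x)$, $\be=(e',e)$, $\by=(y',y)$ and $v$ is
\[
F+\tfrac15\bigl(x^2-x'^2-(y'-x)^2\bigr)\le-\tfrac25x^2-\tfrac15x'^2\le-\tfrac25\,\bx^TP\bx .
\]
So (\ref{eq:weak}) holds with $\varepsilon=2/5$, and the closed loop is exponentially stable.

\section{Conclusions}

With the factor $P$ restored and positive semidefinite triggering weights, Kong's criterion follows from the single identity (\ref{eq:identity}). The identity gives an exponential rate that is uniform over all membership functions and all errors obeying the triggering inequality. It needs only the semidefinite condition (\ref{eq:weak}), which can hold for memory weightings that the strict LMIs exclude.

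\begin{thebibliography}{99}

\bibitem{LS} Lam HK and Seneviratne LD. Stability analysis of interval type-2 fuzzy-model-based control systems. IEEE Transactions on Systems, Man, and Cybernetics, Part B 2008;38:617--28.

\bibitem{Tab} Tabuada P. Event-triggered real-time scheduling of stabilizing control tasks. IEEE Transactions on Automatic Control 2007;52:1680--5.

\bibitem{Gir} Girard A. Dynamic triggering mechanisms for event-triggered control. IEEE Transactions on Automatic Control 2015;60:1992--7.

\bibitem{WYZ} Wang Y, Yan H, Zhang H, et al. Interval type-2 fuzzy control for HMM-based multiagent systems via dynamic event-triggered scheme. IEEE Transactions on Fuzzy Systems 2022;30:3063--73.

\bibitem{EPA} Ebihara Y, Peaucelle D, and Arzelier D. Periodically time-varying memory state-feedback controller synthesis for discrete-time linear systems. Automatica 2011;47:14--25.

\bibitem{Kong} Kong S. Event-triggered memory control for interval type-2 fuzzy heterogeneous multi-agent systems. arXiv:2412.07471, 2024.

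\bibitem{KW} Kong S and Wang M. Memory-based control with event-triggered protocol for interval type-2 fuzzy network system under fading channel. arXiv:2412.06401, 2024.

\bibitem{dOS} de Oliveira MC and Skelton RE. Stability tests for constrained linear systems. In: Perspectives in Robust Control. Lecture Notes in Control and Information Sciences 268. Springer, 2001:241--57.

\bibitem{ELGP} Estrada-Manzo V, Lendek Z, Guerra TM, and Pudlo P. Controller design for discrete-time descriptor models: a systematic LMI approach. IEEE Transactions on Fuzzy Systems 2015;23:1608--21.

\bibitem{CZP} Chang XH, Zhang L, and Park JH. Robust static output feedback $H_\infty$ control for uncertain fuzzy systems. Fuzzy Sets and Systems 2015;273:87--104.

\bibitem{CPZ} Chang XH, Park JH, and Zhou J. Robust static output feedback $H_\infty$ control design for linear systems with polytopic uncertainties. Systems \& Control Letters 2015;85:23--32.

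\bibitem{BEFB} Boyd S, El Ghaoui L, Feron E, and Balakrishnan V. Linear Matrix Inequalities in System and Control Theory. SIAM, 1994.

\end{thebibliography}

\end{document}
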